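\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Extreme core allocations in Production-Inventory games\\ with a fixed planning horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guardiola et al. (2020) showed that the core of a Production-Inventory game (PI-game) with $n$ players can have exponentially many extreme points. No cooperative game with transferable utility has more than $n!$. We determine how close to this ceiling a PI-game can come with a given planning horizon. For every fixed number $T$ of periods, the maximum number of extreme points is $n!\exp(-\Theta(n^{1/T}))$ as $n\to\infty$. The lower bound is reached by situations with a single essential player in which inventory and backlogging are never needed. The upper bound holds for all PI-situations. We also show that concave games, which attain $n!$ when the horizon is unrestricted, are far from extremal when it is fixed. For concave PI-games the maximum is exactly the Bell number $B_n$ if $T=1$, and it is $n!/(\ln n)^{(1+o(1))n}$ for every fixed $T$.
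\medskip

\noindent\textbf{Key words:} Production-Inventory games, core, extreme points, planning horizon.
\end{abstract}

\section{Introduction}

Production-Inventory games (PI-games), due to Guardiola et al. (2009), describe firms that meet their demands over $T$ periods and share their production, inventory and backlogging technologies. The core of such a game always contains the Owen point, which was axiomatized in Guardiola et al. (2008), and it contains nothing else when no player is essential. Guardiola et al. (2020; see also 2021) asked how complex the core becomes in the presence of essential players. They generate extreme points by moving cost from an essential player to the players who depend on him. Their Example 3.7 has $n$ players, $n$ periods and one essential player, and its core is a cube of dimension $n-1$. Hence the core of a PI-game can have $2^{n-1}$ extreme points.

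For arbitrary games the corresponding extremal problem is solved. The core of an $n$-player game has at most $n!$ extreme points (Derks and Kuipers 2002). Elbassioni et al. (2006) give a short volume proof of this bound for all polyhedra with a $0/1$ constraint matrix. The bound is attained by strictly concave games, whose extreme core allocations are their $n!$ marginal vectors (Shapley 1971). With one period per player it is easy to write down a strictly concave PI-game, see Example \ref{ex:long}. What is specific to the Production-Inventory model is therefore the role of the horizon: a large consortium may plan over only a few periods, and then each firm is described by only a few numbers. The case $T=1$ is equivalent to the uncapacitated single-market game of Ba\"{\i}ou et al. (2022), who compute its nucleolus in polynomial time. We know of no earlier estimate of the maximum number of extreme points in terms of $T$.

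Let $V(n,T)$ be the largest number of extreme points of the core of a PI-game with $n$ players and $T$ periods. Our main result is that, for all $n\geq 2$ and $T\geq 1$,
\begin{equation}
\exp\left(-12\,T^{2}n^{1/T}\right)\ \leq\ \frac{V(n,T)}{n!}\ \leq\ 10\,T\exp\left(-\frac{n^{1/T}}{800\,T}\right). \label{main}
\end{equation}
For fixed $T$ the two exponents have the same order. One period already allows $n!$ extreme points up to an exponential factor, and an exponential loss is unavoidable. With two periods the loss is $\exp(\Theta(\sqrt{n}))$, with three it is $\exp(\Theta(n^{1/3}))$, and so on. As in the example of Guardiola et al. (2020), the lower bound needs only one essential player. We also determine the growth of the maximum over concave PI-games with a fixed horizon. It is smaller by a superexponential factor, so the games behind the lower bound in (\ref{main}) cannot be concave once $n$ is large.

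The upper bound refines the volume argument mentioned above. In the lower bound, a few auxiliary players encode the size of a coalition, so that the remaining players span a permutohedron. Castillo and Ferroni (2026) use auxiliary coordinates in a similar way to construct $0/1$-polytopes with many facets. Here the encoding must be produced by the costs and demands of $T$ periods. Moreover, to match the upper bound, each auxiliary player must himself multiply the number of extreme points, on average by a factor of order $n$.

Section \ref{preli} fixes the notation and the known results that we use. Section \ref{lower} contains the construction. Section \ref{upper} proves the upper bound and draws some consequences for horizons that grow with $n$. Concave PI-games are treated in Section \ref{concave}, and Section \ref{final} closes with some remarks.

\section{\label{preli}Preliminaries}

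Let $N$ be a set of $n$ players. A TU cost game $(N,c)$ assigns a real number $c(S)$ to each coalition $S\subseteq N$, with $c(\varnothing)=0$. We write $x_S=\sum_{i\in S}x_i$ and
\[
Core(N,c)=\{x\in\mathbb{R}^N : x_N=c(N)\text{ and }x_S\leq c(S)\text{ for all }S\subseteq N\}.
\]
Unit vectors are denoted by $e_i$, the incidence vector of $S$ by $e_S$, and the all-ones vector of $\mathbb{R}^T$ by $\one$. A coalition $S$ is \emph{tight} at a core allocation $x$ if $x_S=c(S)$. In particular, $\varnothing$ and $N$ are tight. A core allocation is an extreme point if and only if the incidence vectors of its tight coalitions span $\mathbb{R}^N$.

For $j\notin S$ put $\Delta_j(S)=c(S\cup\{j\})-c(S)$. The game is \emph{concave} if $\Delta_j(S\cup\{i\})\leq\Delta_j(S)$ whenever $i\neq j$ and $i,j\notin S$. This inequality is symmetric in $i$ and $j$. The \emph{marginal vector} of an ordering of $N$ charges each player $j$ the amount $\Delta_j(S)$, where $S$ is the set of his predecessors. The extreme points of the core of a concave game are exactly its marginal vectors (Shapley 1971).

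In a PI-situation with $T$ periods, player $i$ has a demand vector $d^i\in\mathbb{Z}^T_+$ and nonnegative unit costs $p^i_t$, $h^i_t$ and $b^i_t$ of production, inventory and backlogging. A nonempty coalition $S$ has demand $d^S=\sum_{i\in S}d^i$, and its unit costs $p^S_t,h^S_t,b^S_t$ are the minima of those of its members. In the associated PI-game, $c(S)$ is the least cost at which $S$ can meet its demand. Guardiola et al. (2009) show that
\begin{equation}
c(S)=d^S\cdot y^*(S), \label{char}
\end{equation}
where
\[
y^*_t(S)=\min\Big\{p^S_t,\ \min_{k<t}\Big(p^S_k+\sum_{r=k}^{t-1}h^S_r\Big),\ \min_{k>t}\Big(p^S_k+\sum_{r=t}^{k-1}b^S_r\Big)\Big\}.
\]
It is convenient to read this formula in a network whose nodes are a source and the $T$ periods. There are arcs from the source to $t$, from $t$ to $t+1$ and from $t+1$ to $t$, of lengths $p^S_t$, $h^S_t$ and $b^S_t$ respectively. This makes $3T-2$ arcs, and $y^*_t(S)$ is the distance from the source to $t$. Clearly
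\begin{equation}
y^*(R)\leq y^*(S)\quad\text{whenever }\varnothing\neq S\subseteq R. \label{mono}
\end{equation}
Player $i$ is \emph{essential} if $d_t^{N\setminus\{i\}}>0$ and $y^*_t(N\setminus\{i\})>y^*_t(N)$ for some $t$. We call a situation \emph{decoupled} if no inventory or backlogging cost is smaller than the largest production cost. In that case $y^*(S)=p^S$.

Three operations preserve the number of extreme points of the core and, for $n\geq2$, the set of essential players.
\begin{itemize}
\item Multiplying all demands by a positive constant rescales the game (\ref{char}). We may therefore work with rational demands.
\item A new player with zero demand, whose costs are at least all existing costs, changes the cost of no coalition. He pays $0$ throughout the core, and we call him a \emph{null player}.
\item A new last period with zero demands, whose production costs are at least all existing ones, leaves the game unchanged.
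\end{itemize}
In particular, $V(n,T)$ is nondecreasing in $T$.

Finally, we need two facts about a convex body $C\subseteq\mathbb{R}^n$.
\begin{itemize}
\item[(G)] A closed halfspace that contains the centroid of $C$ contains at least a fraction $1/\mathrm{e}$ of its volume (Gr\"{u}nbaum 1960).
\item[(M)] Let $Q_1,\ldots,Q_n$ be nonempty compact convex sets, each having a translate contained in $C$. Then $\vol(\lambda_1Q_1+\cdots+\lambda_nQ_n)$ is a polynomial in $\lambda\geq0$, and its coefficient of $\lambda_1\cdots\lambda_n$ is at most $n!\vol(C)$. This is the monotonicity of mixed volumes (Schneider 2014, Section 5.1).
\end{itemize}

\section{\label{lower}PI-games with many extreme points}

A long horizon makes the problem trivial.

\begin{example}
\label{ex:long} Take a decoupled situation with $T=n$ and all demands equal to $1$. Let player $i$ produce at cost $0$ in period $i$ and at cost $1$ in the other periods. Then $c(S)=|S|(n-|S|)$, and the $k$-th player of an ordering has marginal cost $n-2k+1$. The game is concave and its core has $n!$ extreme points.
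\end{example}

This example works because the average cost of a coalition changes each time its size does. We reproduce this effect with few periods. Most players will be identical \emph{customers}. The others will be \emph{suppliers}, each of whom offers a discount in one period. Choosing one of $K$ suppliers in each period amounts to writing a number with $T$ digits in base $K$. We arrange the data so that the best choice for $r$ customers is to write the number $r$, up to a shift. In this way $TK$ suppliers distinguish $K^T$ coalition sizes.

The sizes are divided into consecutive ranges, each served by its own group of suppliers. Fix integers $G\geq1$, $K_g\geq1$ and $0\leq m_g\leq K_g^T$ for $g=1,\ldots,G$, with $m_g\geq1$ for $g\geq2$. Put $m=m_1+\cdots+m_G$ and $m_{G+1}=1$. For $g\leq G+1$ let
\[
r_g=1+m_1+\cdots+m_{g-1},\qquad I_g=\{r_g,\ldots,r_g+m_g-1\}.
\]
For $g\leq G$ and $r\in I_g$, the digits $k_t(r)\in\{0,\ldots,K_g-1\}$ are defined by
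\[
r-r_g=\sum_{t=1}^T k_t(r)\,w_{g,t},\qquad\text{where } w_{g,t}=K_g^{T-t}.
\]
Let $\eps>0$ be a small rational number, and set
\[
\beta_g=\eps^{-g},\qquad \delta_{g,t}=\eps^{2(Tg+t)},\qquad \eta_g=\frac{(r_g-\frac12)\,\eps}{T},
\]
\[
\varphi_{g,t}(k)=k\left(r_g-\tfrac12\right)+w_{g,t}\,\frac{k(k+1)}{2}.
\]
Until the end of the proof of Proposition \ref{count}, the symbol $O(\cdot)$ refers to $\eps\to0$ with all integer parameters fixed. Only finitely many comparisons are made, so one sufficiently small $\eps$ serves for all of them.

\begin{definition}[digit situation]
The digit situation has the following players, each with a discount vector $a^i\in\mathbb{R}^T_+$.
\begin{itemize}
\item Player $0$ has $a^0=\beta_{G+1}\one$ and $d^0=0$.
\item Each of $m$ customers $j$ has $a^j=0$ and $d^j=\one$.
\item For $1\leq g\leq G$, $1\leq t\leq T$ and $0\leq k<K_g$, the supplier $s=(g,t,k)$ belongs to group $g$ and period $t$. He has $a^s=(\beta_g+k\delta_{g,t})e_t$ and
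\begin{equation}
d^s=\eta_g\one+\sum_{j<t}k\,w_{g,j}\frac{\delta_{g,t}}{\delta_{g,j}}\,(e_t-e_j)+\frac{\delta_{g,t}\,\varphi_{g,t}(k)}{\beta_{g+1}-\beta_g}\,e_t. \label{demand}
\end{equation}
\end{itemize}
The production costs are $p^i=\beta_{G+1}\one-a^i$. All inventory and backlogging costs equal $\beta_{G+1}$.
\end{definition}

For $s=(g,t,k)$, equation (\ref{demand}) gives
\begin{equation}
d^s=\eta_g\one+O(\eps^2),\qquad \one\cdot d^s=T\eta_g+\frac{\delta_{g,t}\,\varphi_{g,t}(k)}{\beta_{g+1}-\beta_g}. \label{dsum}
\end{equation}
Thus, for small $\eps$, all players other than $0$ have positive demands and positive production costs. The situation is decoupled. Player $0$ produces at no cost and is the only essential player.

For a set $Z$ of suppliers, let $a^Z$ be the componentwise maximum of their discount vectors, with $a^\varnothing=0$. The discount vector intended for $r$ customers is
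\[
a(r)=\beta_g\one+\sum_{t=1}^T k_t(r)\,\delta_{g,t}\,e_t\qquad(r\in I_g,\ g\leq G).
\]
We also put $a(0)=0$ and $a(m+1)=\beta_{G+1}\one$. For small $\eps$ the vectors $a(0),\ldots,a(m+1)$ are distinct.

We next decide how much of the total savings goes to each supplier. He receives exactly what he would save in some coalition served by the next group, and we are free to choose the number of customers in that coalition.

\begin{definition}[placement]
A placement $\rho$ assigns to each supplier $s$ of group $g$ an element $\rho(s)\in I_{g+1}$. Given $\rho$, we put $u_s=d^s\cdot a(\rho(s))$. For $0\leq r\leq m$ and every set $Z$ of suppliers, we define
\[
\Phi_r(Z)=(r\one+d^Z)\cdot a^Z-u_Z.
\]
\end{definition}

So $\Phi_r(Z)$ is what $r$ customers gain by joining $Z$, after paying $u_s$ to each $s\in Z$. The following lemma says that the discounts they choose do not depend on the placement.

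\begin{lemma}
\label{digits} Let $\eps$ be sufficiently small and let $\rho$ be any placement. The only maximizer of $\Phi_0$ is $\varnothing$. If $r\in I_g$ and $g\leq G$, then every maximizer $Z$ of $\Phi_r$ consists of the $T$ suppliers $(g,t,k_t(r))$ and possibly some suppliers of groups below $g$. In particular, $a^Z=a(r)$.
\end{lemma}

\begin{proof}
For a supplier $s$ of group $g$ we have $a(\rho(s))=\beta_{g+1}\one+O(\eps^2\delta_{g,T})$. Hence, by (\ref{dsum}),
\begin{equation}
u_s=\beta_{g+1}\,\one\cdot d^s+O(\eps\delta_{g,T})=\left(r_g-\tfrac12\right)\beta_g+O(\eps). \label{us}
\end{equation}

\emph{Step 1: the group.} Let $Z\neq\varnothing$ and let $\gamma$ be the highest group that meets $Z$. Suppose that $Z$ contains $\nu$ suppliers of group $\gamma$, belonging to $\tau$ different periods. Then $1\leq\tau\leq\min\{\nu,T\}$. We have $\one\cdot a^Z=\beta_\gamma(\tau+O(\eps))$ and $d^Z=O(\eps)$. Together with (\ref{us}), this gives
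\begin{equation}
\Phi_r(Z)=\beta_\gamma\left[\tau\left(r-r_\gamma+\tfrac12\right)-(\nu-\tau)\left(r_\gamma-\tfrac12\right)+O(\eps)\right]. \label{lead}
\end{equation}
If $r<r_\gamma$, this is smaller than $\Phi_r(\varnothing)=0$. That settles the case $r=0$, and it excludes $\gamma>g$ when $r\in I_g$.

Let $r\in I_g$. If $\gamma<g$, then $\Phi_r(Z)=O(\eps\beta_g)$. If $\gamma=g$, the main term of the bracket in (\ref{lead}) has a unique maximum at $\tau=\nu=T$, where it is at least $1/2$. So every maximizer has the form
\[
Z=Y\cup\{s_1,\ldots,s_T\},\qquad s_t=(g,t,\kappa_t),
\]
where $Y$ is a set of suppliers of groups below $g$.

\emph{Step 2: the digits.} Keep $Y$ fixed, let $\kappa=(\kappa_1,\ldots,\kappa_T)$ vary, and omit the index $g$ from $\delta$, $w$, $\eta$ and $\varphi$. We have $a^Z=\beta_g\one+\sum_j\kappa_j\delta_je_j$. By (\ref{demand}), (\ref{dsum}) and the first equality in (\ref{us}),
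\begin{align*}
d^{s_t}\cdot a^Z-u_{s_t}
&=-(\beta_{g+1}-\beta_g)\,\one\cdot d^{s_t}+\sum_j d^{s_t}_j\kappa_j\delta_j+O(\eps\delta_T)\\
&=-T\eta(\beta_{g+1}-\beta_g)-\delta_t\varphi_t(\kappa_t)-\delta_t\kappa_t\sum_{j<t}w_j\kappa_j\\
&\qquad+\eta\sum_{j\neq t}\kappa_j\delta_j+d^{s_t}_t\kappa_t\delta_t+O(\eps\delta_T).
\end{align*}
Sum over $t$ and add $(r\one+d^Y)\cdot a^Z-u_Y$. We obtain
\begin{equation}
\Phi_r(Z)=A+\sum_{t=1}^T\delta_t\Big[\kappa_t\Big(r-\sum_{j<t}w_j\kappa_j\Big)-\varphi_t(\kappa_t)+\theta_t(\kappa_t)\Big]+O(\eps\delta_T). \label{lex}
\end{equation}
Here $A$ does not depend on $\kappa$, and
\[
\theta_t(\kappa_t)=\kappa_t\left(d^Y_t+(T-1)\eta+d^{s_t}_t\right)=O(\eps)
\]
depends on no coordinate of $\kappa$ other than $\kappa_t$.

Suppose that $\kappa\neq(k_1(r),\ldots,k_T(r))$, and let $t$ be the first coordinate in which the two vectors differ. The brackets in (\ref{lex}) with index below $t$ take exactly the same values at both vectors. The terms with index above $t$, and the error term, are $O(\eps\delta_t)$. Put $r'=r-r_g-\sum_{j<t}w_jk_j(r)$, so that
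\[
k_t(r)\,w_t\leq r'\leq(k_t(r)+1)\,w_t-1.
\]
As a function of the $t$-th digit $k$, the bracket with index $t$ equals $\chi(k)+O(\eps)$, where
\[
\chi(k)=k\left(r'+\tfrac12\right)-w_t\frac{k(k+1)}2.
\]
The increment $\chi(k)-\chi(k-1)=r'+\frac12-w_tk$ is at least $\frac12$ for $k\leq k_t(r)$, and at most $-\frac12$ for $k>k_t(r)$. Replacing $\kappa$ by $(k_1(r),\ldots,k_T(r))$ therefore raises $\Phi_r$ by at least $\delta_t(\frac12-O(\eps))>0$. Hence $Z$ is not a maximizer.
\end{proof}

Now every placement can be combined with every ordering of the customers.

\begin{proposition}
\label{count} The digit situation has $1+m+T\sum_{g=1}^GK_g$ players. For sufficiently small $\eps$, the core of its PI-game has at least
\[
m!\,\prod_{g=1}^{G}m_{g+1}^{\,TK_g}
\]
extreme points.
\end{proposition}

\begin{proof}
Fix a placement $\rho$. For $0\leq r\leq m$, let $Z_r$ be a maximizer of $\Phi_r$ and put $\psi(r)=\Phi_r(Z_r)$. Thus $\psi(0)=0$. For $r\geq1$ we have $\Phi_r(Z)=\Phi_{r-1}(Z)+\one\cdot a^Z$. By Lemma \ref{digits}, $Z_{r-1}$ does not maximize $\Phi_r$, and $Z_r$ does not maximize $\Phi_{r-1}$. Therefore
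\begin{equation}
\one\cdot a(r-1)<\psi(r)-\psi(r-1)<\one\cdot a(r)\qquad(1\leq r\leq m). \label{incr}
\end{equation}
In particular, the increments of $\psi$ are strictly increasing.

Fix also an ordering $j_1,\ldots,j_m$ of the customers, and put $u_{j_r}=\psi(r)-\psi(r-1)$. Then $u_R\geq\psi(|R|)$ for every set $R$ of customers, with equality for the sets $R_r=\{j_1,\ldots,j_r\}$. Define
\[
x_i=\beta_{G+1}\,\one\cdot d^i-u_i\quad(i\neq0),\qquad x_0=-\sum_{i\neq0}x_i.
\]

\emph{The vector $x$ is a core allocation.} We have $x_i\geq0$ for $i\neq0$. For suppliers this follows from $a(\rho(s))\leq\beta_{G+1}\one$, and for customers from (\ref{incr}). So if $0\in S$, then $x_S=-x_{N\setminus S}\leq0=c(S)$, with equality for $S=N$. Any other coalition is the union of a set $R$ of customers and a set $Z$ of suppliers, and
\begin{equation}
c(R\cup Z)-x_{R\cup Z}=u_R-\Phi_{|R|}(Z)\geq u_R-\psi(|R|)\geq0. \label{slack}
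\end{equation}

\emph{The vector $x$ is an extreme point.} Let $U$ be the span of the incidence vectors of the tight coalitions. By (\ref{slack}), $R_r\cup Z$ is tight whenever $Z$ maximizes $\Phi_r$. Consider a supplier $s$ of group $g$. There are two cases.
\begin{itemize}
\item If $g=G$, then $x_s=0$. Both $N$ and $N\setminus\{s\}$ are tight, so $e_s\in U$.
\item If $g<G$, put $r=\rho(s)$. The set $Z_r$ contains a supplier of group $g+1$ for every period. Hence $Z_r\cup\{s\}$ and $Z_r\setminus\{s\}$ both have discount vector $a(r)$, and their values under $\Phi_r$ differ by $d^s\cdot a(r)-u_s=0$. Both are therefore maximizers, so $e_s\in U$.
\end{itemize}
Since $R_r\cup Z_r$ is tight, it follows that $e_{R_r}\in U$ for all $r$. Thus $e_j\in U$ for every customer $j$. Finally $e_N\in U$ gives $e_0\in U$, and $U=\mathbb{R}^N$.

\emph{Different choices give different points.} The vector $x$ determines $u$. Let $s$ belong to group $g<G$, and let $r\neq r'$ be elements of $I_{g+1}$ whose digits first differ in coordinate $t$. By (\ref{dsum}),
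\[
d^s\cdot(a(r)-a(r'))=\eta_g\,\delta_{g+1,t}\left(k_t(r)-k_t(r')+O(\eps)\right)\neq0.
\]
So $u$ determines $\rho$. By (\ref{incr}), it also determines the ordering of the customers. There are $m!$ orderings and $\prod_g m_{g+1}^{TK_g}$ placements.
\end{proof}

\begin{example}
Take $T=2$, $G=1$, $K_1=10$ and $m_1=100$. We obtain a PI-game with $121$ players, two periods and one essential player. Its core has at least $100!>10^{157}$ extreme points. For the same number of players, the cube of Guardiola et al. (2020) has $2^{120}<10^{37}$.
\end{example}

With a single group there is only one placement. For fixed $T$, the count then falls short of $n!$ by a factor $\exp(\Omega(n^{1/T}\ln n))$. The main theorem of this section removes the logarithm by using groups of geometrically decreasing size.

\begin{theorem}
\label{thm:lower} For all $n\geq2$ and $T\geq1$ there is a decoupled PI-situation with $n$ players, $T$ periods and a single essential player, whose core has at least $n!\exp(-12\,T^2n^{1/T})$ extreme points.
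\end{theorem}

\begin{proof}
If $n\leq T$, the bound is smaller than $1$, and any decoupled situation with one essential player will do. Assume that $n>T$. Put
\[
f(G)=1+\sum_{i=0}^{G-1}\left(2^{iT}+T2^i\right),\qquad f(0)=1.
\]
Let $G$ be the least integer with $f(G)\geq n$, and put $K=2^{G-1}$. For $2\leq g\leq G$ take $K_g=2^{G-g}$ and $m_g=K_g^T$. These groups, their customers and player $0$ account for $f(G-1)$ players. The number $n'=n-f(G-1)$ of remaining players is at most $K^T+TK$. Take
\[
K_1=\min\{K,\lfloor n'/T\rfloor\},\qquad m_1=\min\{K_1^T,\,n'-TK_1\}.
\]
Fewer than $T$ players are left over, and we make them null players. If $K_1=0$, which requires $G\geq2$, we omit the first group. This does not affect the formula of Proposition \ref{count}.

Let $X$ be the number given by that formula. Since $n-m\leq T+T\sum_gK_g$ and $n!\leq m!\,n^{n-m}$,
\begin{equation}
\ln\frac{n!}{X}\leq T\ln n+T\sum_{g=1}^GK_g\ln\frac{n}{m_{g+1}}. \label{loss}
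\end{equation}
For $1\leq g\leq G$ we have $K_g\leq2^{1-g}K$ and $m_{g+1}\geq(2^{-g}K)^T$. Moreover,
\[
n\leq f(G)\leq2K^T+2TK\leq(4K)^T.
\]
Hence $\ln(n/m_{g+1})\leq T(g+2)\ln2$, and the last term of (\ref{loss}) is at most
\[
T^2K\ln2\,\sum_{g\geq1}(g+2)2^{1-g}=8\ln2\cdot T^2K.
\]
We have $K\leq2n^{1/T}$. This is clear for $G=1$, and for $G\geq2$ it follows from $n>f(G-1)>(K/2)^T$. Also $T\ln n=T^2\ln(n^{1/T})\leq T^2n^{1/T}/\mathrm{e}$. Since $16\ln2+1/\mathrm{e}<12$, the result follows.
\end{proof}

\section{\label{upper}The limit imposed by the planning horizon}

We now show that the exponent $1/T$ cannot be improved, whatever the number of essential players and whatever use is made of inventory and backlogging. Throughout this section, $(N,c)$ is an arbitrary PI-game with $n$ players and $T$ periods.

\begin{definition}[cell]
The cell of an extreme point $x$ of $Core(N,c)$ is
\[
C(x)=\operatorname{conv}\{e_S: S\text{ is tight at }x\}\subseteq[0,1]^N.
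\]
\end{definition}

The first lemma is the known argument for the bound $n!$ (compare Elbassioni et al. 2006). We include the proof for completeness.

\begin{lemma}
\label{pack} Every cell has volume at least $1/n!$, and the cells of two different extreme points meet in a set of volume zero. In particular, $V(n,T)\leq n!$.
\end{lemma}

\begin{proof}
A cell contains the origin and $n$ linearly independent integer vectors. These span a simplex of volume at least $1/n!$. Next, write $z\in C(x)$ as a convex combination $\sum_S\lambda_Se_S$ over coalitions tight at $x$. For every core allocation $x'$,
\[
z\cdot x=\sum_S\lambda_Sc(S)\geq z\cdot x'.
\]
By symmetry, $C(x)\cap C(x')$ lies in the hyperplane $z\cdot(x-x')=0$.
\end{proof}

To improve on $n!$, we show that every cell either is large or has a substantial piece in a small region of the cube. Two properties of PI-games are needed.

For each arc $\ell$ of the network of Section \ref{preli}, rank the players by nondecreasing cost on $\ell$, breaking ties once and for all. The first member of a nonempty coalition $S$ in this ranking is the \emph{leader} of $S$ on $\ell$. A coalition may have up to $3T-2$ leaders, but at most $T$ of them matter.

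\begin{lemma}
\label{witness} Every nonempty coalition $S$ has a nonempty set $W(S)$ of at most $T$ leaders such that $y^*(W(S))=y^*(S)$.
\end{lemma}

\begin{proof}
Take a shortest path tree from the source for the arc lengths of $S$. It has $T$ arcs. Let $W(S)$ consist of the leaders of $S$ on these arcs. The arcs of the tree have the same lengths for $W(S)$ as for $S$, so $y^*(W(S))\leq y^*(S)$. The reverse inequality is (\ref{mono}).
\end{proof}

The second property is that tight coalitions which rely on the same leaders generate a whole face of the cube inside the cell.

\begin{lemma}
\label{cube} Let $x\in Core(N,c)$, let $W$ be a nonempty coalition, and put $y=y^*(W)$. Define
\[
A_W=W\cup\{i\in N:x_i>d^i\cdot y\},\qquad J_W=\{i\in N\setminus W:x_i=d^i\cdot y\}.
\]
Suppose that $S\supseteq W$ is tight at $x$ and $y^*(S)=y$. Then $S\setminus J_W=A_W$, and $A_W\cup R$ is tight at $x$ for every $R\subseteq J_W$.
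\end{lemma}

\begin{proof}
By (\ref{char}) and (\ref{mono}), every coalition $S'\supseteq W$ satisfies
\begin{equation}
x_{S'}\leq c(S')\leq d^{S'}\cdot y. \label{sandwich}
\end{equation}
Both inequalities are equalities for $S'=S$. Hence $S$ maximizes $\sum_{i\in S'}(x_i-d^i\cdot y)$ over all $S'\supseteq W$, and the maximum is $0$. The maximizers of this sum are precisely the sets $A_W\cup R$ with $R\subseteq J_W$. For each of them, equality holds throughout (\ref{sandwich}).
\end{proof}

\begin{theorem}
\label{thm:upper} For all $n\geq2$ and $T\geq1$,
\[
V(n,T)\leq10\,T\,n!\,\exp\left(-\frac{n^{1/T}}{800\,T}\right).
\]
\end{theorem}

\begin{proof}
Put $K=\lfloor n^{1/T}/66\rfloor$. If $K=0$, the right-hand side exceeds $n!$ and Lemma \ref{pack} applies. Assume that $K\geq1$.

Let $L_\ell$ be the set of the first $K$ players in the ranking of arc $\ell$. Call a coalition \emph{well equipped} if it meets $L_\ell$ for every arc $\ell$. All leaders of such a coalition lie in $\bigcup_\ell L_\ell$, a set of at most $3TK$ players. So the number of different sets $W(S)$, as $S$ ranges over the well equipped coalitions, is at most
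\begin{equation}
\sum_{j=1}^T\binom{3TK}{j}\leq(3\mathrm{e}K)^T\leq\left(\frac{3\mathrm{e}}{66}\right)^Tn\leq\frac n8. \label{few}
\end{equation}
For an extreme point $x$, consider the span of the incidence vectors of its well equipped tight coalitions. We distinguish two cases.
\smallskip

\emph{Case 1: the span has dimension at least $n/2$.} Let $W_1,\ldots,W_k$ be the different sets $W(S)$ arising from well equipped tight coalitions. By (\ref{few}), $k\leq n/8$. Put $J=J_{W_1}\cup\cdots\cup J_{W_k}$. By Lemmas \ref{witness} and \ref{cube}, the span is contained in that of the $k$ vectors $e_{A_{W_i}}$ and the vectors $e_j$ with $j\in J$. Hence $|J|+k\geq n/2$.

Split $J$ into disjoint, possibly empty, sets $J_i\subseteq J_{W_i}$. By Lemma \ref{cube}, $C(x)$ contains a translate of each cube $\sum_{j\in J_i}[0,e_j]$. Since $x$ is extreme, there are tight coalitions $S_1,\ldots,S_{n-|J|}$ whose incidence vectors complete $\{e_j:j\in J\}$ to a basis. Let $\Delta\geq1$ be the absolute value of the determinant of this basis. The segments $[0,e_{S_l}]$ are also contained in $C(x)$.

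We apply (M) to the following $n$ sets. For each $i$ and each $j\in J_i$, take a copy of the $i$-th cube with coefficient $\lambda_j$. For each $l$, take the segment $[0,e_{S_l}]$ with coefficient $\lambda'_l$. Their weighted sum is a parallelepiped of volume
\[
\Delta\prod_{i:J_i\neq\varnothing}\Big(\sum_{j\in J_i}\lambda_j\Big)^{|J_i|}\prod_l\lambda'_l.
\]
Taking the coefficient of the product of all $n$ variables gives
\[
n!\vol(C(x))\geq\Delta\prod_{i=1}^k|J_i|!\geq2^{|J|-k}\geq2^{n/2-2k}\geq2^{n/4}.
\]
By Lemma \ref{pack}, at most $2^{-n/4}\,n!$ extreme points fall under Case 1.
\smallskip

\emph{Case 2: the span has dimension less than $n/2$.} Choose $n$ tight coalitions with linearly independent incidence vectors. Together with the origin, these vectors are the vertices of a simplex $\Sigma\subseteq C(x)$ of volume at least $1/n!$. More than $n/2$ of the chosen coalitions are not well equipped. So there is an arc $\ell$ such that at least $n/(6T)\geq(n+1)/(12T)$ of them are disjoint from $L_\ell$.

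For $z\in\Sigma$, let $\mu(z)$ be the sum of the barycentric coordinates of $z$ that correspond to these coalitions. The function $\mu$ is affine and nonconstant, and its value at the centroid of $\Sigma$ is at least $1/(12T)$. By (G), the part of $\Sigma$ on which $\mu\geq1/(12T)$ has volume at least $1/(\mathrm{e}\,n!)$. Since $z_i\leq1-\mu(z)$ for $i\in L_\ell$, this part lies in the box
\[
\left\{z\in[0,1]^N: z_i\leq1-\tfrac1{12T}\text{ for all }i\in L_\ell\right\}.
\]
There are at most $3T$ such boxes, and they do not depend on $x$. Each has volume at most $\exp(-K/(12T))$. By Lemma \ref{pack}, the number of extreme points under Case 2 is at most
\[
3\mathrm{e}\,T\,n!\exp\left(-\frac{K}{12T}\right)\leq3\mathrm{e}^{13/12}\,T\,n!\exp\left(-\frac{n^{1/T}}{792\,T}\right).
\]

Finally, $3\mathrm{e}^{13/12}<9$ and $2^{-n/4}\leq\exp(-n^{1/T}/(800T))$. Adding the two counts proves the theorem.
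\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} together give (\ref{main}). Since they hold for all $n$ and $T$, they also tell us how fast the horizon must grow for the core to approach the general bound.

\begin{corollary}
\label{cor} The following statements hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] For every fixed $T$, $V(n,T)=n!\exp(-\Theta(n^{1/T}))$. The same estimate holds for the maximum over decoupled situations with a single essential player.
\item[(ii)] For $T=T(n)$, we have $V(n,T)\geq n!\exp(-n^{o(1)})$ if and only if $T(n)\to\infty$.
\item[(iii)] For $T=T(n)$, we have $V(n,T)\geq n!\exp(-(\ln n)^{O(1)})$ if and only if $T(n)=\Omega(\ln n/\ln\ln n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate from the two theorems. Part (ii) follows from (i), because $V(n,T)$ is nondecreasing in $T$.

For (iii), suppose first that $T(n)\geq\gamma\ln n/\ln\ln n$ for some $\gamma>0$ and all large $n$. Apply Theorem \ref{thm:lower} with $T'=\lceil\gamma\ln n/\ln\ln n\rceil\leq T(n)$ periods. Since $n^{1/T'}\leq(\ln n)^{1/\gamma}$, the exponent is bounded by a power of $\ln n$. Otherwise, for every $\gamma\in(0,1)$ there are infinitely many $n$ with $T(n)\leq\gamma\ln n/\ln\ln n$. For such $n$, if large, Theorem \ref{thm:upper} gives
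\[
\ln\frac{n!}{V(n,T)}\geq\frac{(\ln n)^{1/\gamma-1}}{800}-\ln(10\ln n).
\]
As $\gamma$ is arbitrary, no fixed power of $\ln n$ bounds the left-hand side.
\end{proof}

\section{\label{concave}Concave PI-games}

Among all TU games, and among PI-games with an unrestricted horizon, the number of extreme points is maximized by concave games. This section shows that a fixed horizon changes the picture. Let $V_{con}(n,T)$ be the largest number of extreme points of the core of a concave PI-game with $n$ players and $T$ periods.

We use the classical decomposition of a permutation at its records. Given an ordering of $N$, a player is a \emph{record on arc $\ell$} if he is ranked before all his predecessors on $\ell$. He is a \emph{record} if this happens on some arc. Cutting the ordering just before each record splits it into \emph{blocks}.

\begin{lemma}
\label{blocks} In any PI-game, the marginal vector of an ordering is determined by its sequence of records and by the set of players in each block.
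\end{lemma}

\begin{proof}
Consider a block with record $j$, and let $P$ be the union of the earlier blocks. Player $j$ pays $\Delta_j(P)$. The arrival of any other member $i$ of the block changes no arc length. By (\ref{char}), he pays $d^i\cdot y^*(P\cup\{j\})$.
\end{proof}

Let $B_n$ be the Bell number, that is, the number of partitions of a set of $n$ elements.

\begin{proposition}
\label{bell} For every $n\geq1$, $V_{con}(n,1)=B_n$.
\end{proposition}

\begin{proof}
For $T=1$ there is only one arc. Number the players $1,\ldots,n$ according to its ranking. The record of a block is then its least element, and the blocks appear in decreasing order of their records. By Lemma \ref{blocks}, a marginal vector is determined by a partition of $N$. Hence $V_{con}(n,1)\leq B_n$. Conversely, every partition arises from an ordering: list its blocks by decreasing least element, and start each block with that element.

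Now take $p^j=j$ and $d^j=3^{n-j}$. Let $j\notin S\neq\varnothing$ and put $k=\min S$. If $k<j$, then $\Delta_j(S)=kd^j$. If $k>j$, then $\Delta_j(S)=jd^j-(k-j)d^S$, where
\[
0\leq(k-j)d^S\leq\tfrac32(k-j)3^{-(k-j)}d^j\leq\tfrac12d^j.
\]
Also $\Delta_j(\varnothing)=jd^j$. In all cases,
\begin{equation}
\left\lceil\Delta_j(S)/d^j\right\rceil=\min(S\cup\{j\}). \label{ceil}
\end{equation}

To check concavity, it is enough to take $i<j$ outside $S$. If $S$ has a member smaller than $i$, then $\Delta_j(S\cup\{i\})=\Delta_j(S)$. Otherwise $\Delta_j(S\cup\{i\})=id^j$, while (\ref{ceil}) gives $\Delta_j(S)>id^j$. So the game is concave.

If $x$ is the marginal vector of an ordering, then (\ref{ceil}) shows that $\lceil x_j/d^j\rceil$ is the record of the block of $j$. Different partitions therefore give different extreme points.
\end{proof}

\begin{example}
For $n=3$, the situation in this proof has production costs $(1,2,3)$ and demands $(9,3,1)$. Its $B_3=5$ extreme core allocations are listed below. The first one is the Owen point.
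\[
\begin{array}{|c|c|c|}
\hline
\text{Partition} & \text{Ordering} & \text{Extreme point}\\ \hline
\{1,2,3\} & 1,2,3 & (9,3,1)\\ \hline
\{2\},\{1,3\} & 2,1,3 & (6,6,1)\\ \hline
\{3\},\{1,2\} & 3,1,2 & (7,3,3)\\ \hline
\{2,3\},\{1\} & 2,3,1 & (5,6,2)\\ \hline
\{3\},\{2\},\{1\} & 3,2,1 & (5,5,3)\\ \hline
\end{array}
\]
\end{example}

By Corollary \ref{cor}, each additional period lowers the order of $\ln(n!/V(n,T))$. For concave games, a fixed number of additional periods does not even change the leading term of the corresponding quantity.

\begin{theorem}
\label{thm:concave} For every fixed $T\geq1$, as $n\to\infty$,
\[
V_{con}(n,T)=\frac{n!}{(\ln n)^{(1+o(1))n}}.
\]
\end{theorem}

\begin{proof}
Adding periods without demand gives $V_{con}(n,T)\geq B_n$. Placing $k$ given players in different blocks, and distributing the others among those blocks, shows that $B_n\geq k^{n-k}$. For $k=\lfloor n/\ln n\rfloor$ and large $n$, we have $k\geq n/(2\ln n)$ and $k^k\leq\mathrm{e}^n$. Hence $B_n\geq n!\,(2\mathrm{e}\ln n)^{-n}$, which proves the lower bound.

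For the upper bound we count marginal vectors. Put $k=\lceil n\ln\ln n/\ln n\rceil$ and $M=3Tk$, and let $n$ be so large that $M\leq n$. By Lemma \ref{blocks}, the orderings with at most $M$ records give at most
\[
\sum_{j=1}^Mn^jj^{\,n-j}\leq n^{n+1}\left(\frac Mn\right)^{n-M}=n!\,(\ln n)^{-(1+o(1))n}
\]
marginal vectors. The last step uses $n!\leq n^n\leq\mathrm{e}^nn!$ and $M/n=(\ln n)^{-1+o(1)}$.

Every other ordering has at least $k$ records on some arc. In a uniformly random ordering, the events that position $j$ holds a record on a given arc are independent and have probability $1/j$ (R\'{e}nyi 1962). So the number of these orderings is at most
\[
3T\,n!\sum_{1\leq j_1<\cdots<j_k\leq n}\frac1{j_1\cdots j_k}\leq3T\,n!\,\frac{(1+\ln n)^k}{k!}=n!\exp\left(-(1+o(1))\,k\ln n\right).
\]
Since $k\ln n=(1+o(1))\,n\ln\ln n$, adding the two counts completes the proof.
\end{proof}

\section{\label{final}Concluding remarks}

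The exponential lower bound of Guardiola et al. (2020) can be raised to $n!\exp(-O(n^{1/T}))$ with any fixed horizon $T$ and a single essential player. For that horizon, only the constant in the exponent can be improved further. Inventory and backlogging nearly triple the number of cost parameters of a player, but they do not affect the order of the exponent. Concavity does affect it. For fixed $T$, Theorems \ref{thm:lower} and \ref{thm:concave} show that a nonconcave game with one period can have $(\ln n)^{(1-o(1))n}$ times as many extreme core allocations as any concave PI-game with $T$ periods.

The bounds (\ref{main}) also hold for the uncapacitated production-distribution games of Ba\"{\i}ou et al. (2022) with $T$ markets. Such a game is an additive game minus a game of the form (\ref{char}) for a decoupled situation, so the two cores are affinely equivalent. Our construction is decoupled, and the proof of Theorem \ref{thm:upper} does not use the integrality of the demands.

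We have not tried to optimize the constants in (\ref{main}). We do not know whether $n^{-1/T}\ln(n!/V(n,T))$ converges for fixed $T$, even when $T=1$. Nor do our bounds determine the shortest horizon for which $V(n,T)$ is within a polynomial factor of $n!$.

\end{document}
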